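# Learning Stable Analytic Systems by GRU Neural Networks from Slow Step Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks for predictive control are often trained on step tests, in which each input level is held for many samples. They are then used by a controller that moves the input at every sample. This paper determines when this is justified for real-analytic, exponentially incrementally stable discrete-time systems.

Call such a system nonsingular if its state Jacobian at the operating point is invertible. Step tests, however slow and small, determine the response to all inputs of every nonsingular system if and only if the hold times have greatest common divisor one. Under this condition they also determine every stability-certified Gated Recurrent Unit (GRU), singular or not. On a compact analytic family of nonsingular models containing the plant, least squares on $N$ noisy samples then has worst-case error $O(N^{-1/2})$, without identifiability assumptions.

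Without a parametrization, slow tests have a price. Consider nonsingular plants of given order $n\ge3$ with reachable and observable linearization, under fixed and sufficiently loose uniform bounds. If the test has amplitude $a$ and shortest hold times $D$ and $D+1$, the minimax error is $N^{-\Theta(1/(D+\log(1/a)))}$. The upper bound is attained by an estimator that returns a certified GRU. For interior set-points with invertible static gain, a predictive controller based on the learned network is offset-free on the true plant with probability tending to one.

*Keywords:* Machine Learning, Identification of Nonlinear Systems, Experiment Design, Nonlinear Model Predictive Control, Offset-free Tracking

## 1. Introduction

Gated recurrent networks have become common prediction models for Nonlinear Model Predictive Control (NMPC). A representative design is that of Bonassi, Oliveira da Silva and Scattolini (2021). The plant is excited by a Multilevel Pseudo-Random Signal (MPRS), with at least thirty samples taken while each step settles. A GRU is trained under the stability certificate of Bonassi, Farina and Scattolini (2021), and an offset-free NMPC law is built on it.

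The stability guarantees of such designs concern the model. Schimperna and Magni (2023) obtain offset-free tracking on the real plant by assuming that the closed loop converges, and Kuntz and Rawlings (2024) prove convergence when the plant-model mismatch is small. Whether training on an MPRS makes the mismatch small is a separate question.

Learning theory gives partial answers. Prediction errors under the training distribution are bounded by Hanson et al. (2021) and Ziemann et al. (2022), and Petreczky et al. (2026) pass from generalization errors to parameter errors. Musavi et al. (2024, 2026) identify linearly parametrized analytic systems with measured state from independent random inputs. For finite-dimensional analytic families, finitely many experiments suffice (Sontag, 2002), and uniqueness implies Hölder stability (Cârstea, 2026). Grohs and Trödler (2026) prove stable sampling of feedforward tanh networks on compact sets of regular parameters. Steps and pulses are studied by Sontag et al. (2009) for continuous-time bilinear systems.

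Step tests in discrete time pose a different difficulty. If every level is held at least twice, then
$$
\big(u(k)-u(k-1)\big)\big(u(k-1)-u(k-2)\big)=0 \tag{1}
$$
throughout the experiment. The data lie in a proper algebraic subset of the input sequences, so neither a change of measure nor analytic continuation alone reaches the inputs that a controller applies.

The purpose of this work is to show that a finite state dimension supplies the missing information, and to quantify the cost. Theorem 1 characterizes the informative step tests. Theorem 2 shows that long holds do not change the learning rate of nonsingular parametric models. Theorem 3 finds, up to constant factors, the optimal rate exponent for plants without a parametrization that have a nonsingular, reachable and observable linearization. Corollary 1 carries these results to the closed loop. All proofs are in the Appendix.

### 1.1 Notation

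The transpose of $v$ is $v'$, its Euclidean norm is $\|v\|$, and $\circ$ between vectors is the Hadamard product. The sigmoid is $\sigma$. Inputs lie in $\mathcal U=[-1,1]^m$.

A *history* is a sequence $\boldsymbol w=(w_1,w_2,\dots)$ in $\mathcal U$, where $w_j$ is the input applied $j$ steps ago. For a fixed $\kappa\in(0,1)$, set $d_\kappa(\boldsymbol w,\tilde{\boldsymbol w})=\sum_j\kappa^j\|w_j-\tilde w_j\|$. For a function $G$ of the history, define
$$
\|G\|_\infty=\sup_{\boldsymbol w}\|G(\boldsymbol w)\|,\qquad
\|G\|_*=\|G\|_\infty+\sup_{\boldsymbol w\ne\tilde{\boldsymbol w}}\frac{\|G(\boldsymbol w)-G(\tilde{\boldsymbol w})\|}{d_\kappa(\boldsymbol w,\tilde{\boldsymbol w})}.
$$
If $G$ is a modeling error, $\|G\|_*$ controls both its worst-case size and its incremental gain. Positive constants $c,C$ may change from line to line.

## 2. Model

We consider systems with state $x\in\mathbb R^n$ and output $y\in\mathbb R^p$,
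$$
\Sigma:\quad x^+=\varphi(x,u),\qquad y=\eta(x),
$$
and write $\varphi_u=\varphi(\cdot,u)$. The state is not measured.

**Definition 1.** Let $\mathcal X$ be compact and convex with nonempty interior. The system $\Sigma$ is *stable analytic* if $\varphi,\eta$ are real-analytic near $\mathcal X\times\mathcal U$, if $\varphi(\mathcal X\times\mathcal U)\subset\mathcal X$, and if for some $\mu\ge1$ and $\lambda\in(0,1)$
$$
\|x(k,\bar x_a,\boldsymbol u)-x(k,\bar x_b,\boldsymbol u)\|\le\mu\lambda^k\|\bar x_a-\bar x_b\| \tag{2}
$$
for all $\bar x_a,\bar x_b\in\mathcal X$, all input sequences and all $k$.

An *analytic family* consists of such systems $\Sigma_\theta$, with $\theta$ in a compact subset $\Theta$ of a Euclidean space. They share $\mathcal X,\mu,\lambda$ and are jointly analytic near $\Theta\times\mathcal X\times\mathcal U$.

We always take $\kappa>\lambda$. By (2), the maps
$$
X(\boldsymbol w)=\lim_{k\to\infty}\varphi_{w_1}\circ\cdots\circ\varphi_{w_k}(\bar x),\qquad F(\boldsymbol w)=\eta(X(\boldsymbol w)) \tag{3}
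$$
do not depend on $\bar x\in\mathcal X$. We call $F$ the *input-output map*. The operating point is normalized to $u=0$. Its equilibrium is $x^0=X(\boldsymbol 0)$, and $A,B$ are the Jacobians of $\varphi$ at $(x^0,0)$ with respect to $x,u$.

**Definition 2.** The system is *nonsingular* if $\det A\neq0$. It is *non-collapsing* if $x^0$ is an isolated solution in $\mathbb C^n$ of $\varphi(x,0)=x^0$.

Nonsingular systems are non-collapsing. Every system obtained by sampling an analytic differential equation with a zero-order hold is nonsingular, because flows have invertible Jacobians.

The GRU is
$$
\begin{aligned}
x^+&=z\circ x+(1-z)\circ\tanh\big(W_ru+U_r(f\circ x)+b_r\big),\\
z&=\sigma(W_zu+U_zx+b_z),\qquad f=\sigma(W_fu+U_fx+b_f),\\
y&=U_ox+b_o,
\end{aligned}\tag{4}
$$
with $\mathcal X=[-1,1]^n$. We call it *certified* if it satisfies the condition of Bonassi, Farina and Scattolini (2021),
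$$
\nu:=\|U_r\|_\infty\Big(\tfrac14\|U_f\|_\infty+\bar\sigma_f\Big)+\frac14\,\frac{1+\bar\phi_r}{1-\bar\sigma_z}\|U_z\|_\infty-1<0 .
$$
Here $\bar\sigma_\star=\sigma(\|[W_\star\ U_\star\ b_\star]\|_\infty)$ and $\bar\phi_r=\tanh(\|[W_r\ U_r\ b_r]\|_\infty)$.

**Proposition 1.**

1. Every compact set of certified weights defines an analytic family.
2. Every certified GRU is non-collapsing.
3. Almost every certified GRU is nonsingular. So is every certified GRU whose update gates are all at least $1/2$ at $(x^0,0)$.
4. The input-output map of any stable analytic system can be approximated arbitrarily well in $\|\cdot\|_*$ by certified GRUs, if their width and weights are unrestricted.

Claim 1 restates the known certificate. Claim 4 adapts the usual delay-line argument (Boyd and Chua, 1985; Gonon and Ortega, 2021). Claim 2 needs no genericity assumption, and rests on a transcendence theorem of Ax (1971).

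## 3. Identification from step tests

**Definition 3 (MPRS).** Fix an amplitude $a\in(0,1]$ and a finite set $\mathcal T$ of positive integers, and let $D=\min\mathcal T$. The input is zero for $k<0$. From $k=0$ on it consists of consecutive holds. Their levels are uniform on $[-a,a]^m$, and their durations follow a fixed law with support $\mathcal T$. All levels and durations are independent.

Let $\boldsymbol w(k)=(u(k-1),u(k-2),\dots)$, and let $\mathcal H$ be the set of all histories that such an input can produce. A plant with input-output map $F_p$ yields the data
$$
y(k)=F_p(\boldsymbol w(k))+e(k),\qquad k=1,\dots,N.
$$
The noise is white and Gaussian, has covariance $\sigma_e^2I$ with $\sigma_e>0$, and is independent of the input. We set
$$
\|G\|_{\mathcal H}=\sup_{\boldsymbol w\in\mathcal H}\|G(\boldsymbol w)\|,\qquad
\|G\|_N^2=\frac1N\sum_{k=1}^N\|G(\boldsymbol w(k))\|^2,
$$
and write $\langle\cdot,\cdot\rangle_N$ for the corresponding inner product.

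### 3.1 Informative experiments

**Theorem 1.** Suppose that $\gcd\mathcal T=1$. If the input-output maps of two non-collapsing stable analytic systems, of any orders, agree on $\mathcal H$, then they agree on all histories. Almost surely, agreement along one infinite realization of the MPRS is enough.

If $\gcd\mathcal T>1$, there are two nonsingular stable analytic systems whose input-output maps differ but agree on $\mathcal H$.

Thus a test whose holds all last 30 samples has blind spots, however long it runs. A test whose holds last 30 or 31 samples has none among non-collapsing systems. By Proposition 1, these include all certified GRUs.

### 3.2 Training a model of fixed size

Given an analytic family and any $\bar x\in\mathcal X$, consider the simulation-error loss
$$
L(\theta)=\frac1N\sum_{k=1}^N\|y(k)-y_\theta(k,\bar x,\boldsymbol u)\|^2 .
$$

**Theorem 2.** Suppose that $\gcd\mathcal T=1$. Consider an analytic family of non-collapsing systems, such as any compact set of certified GRUs. There are $C>0$ and $\alpha\in(0,1]$, with $\alpha=1$ if all members are nonsingular, for which the following hold.

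1. For all $\theta,\tilde\theta\in\Theta$,
$$
\|F_\theta-F_{\tilde\theta}\|_*\le C\,\|F_\theta-F_{\tilde\theta}\|_{\mathcal H}^{\alpha}. \tag{5}
$$
With probability at least $1-Ce^{-N/C}$, (5) also holds for all pairs with $\|\cdot\|_N$ in place of $\|\cdot\|_{\mathcal H}$.

2. Let the plant be arbitrary, with $\|F_p-F_{\theta^*}\|_*\le\varepsilon$ for some $\theta^*\in\Theta$. Every $\hat\theta\in\Theta$ with $L(\hat\theta)\le\min_\Theta L+\gamma^2$, $\gamma\ge0$, satisfies
$$
\|F_{\hat\theta}-F_p\|_*\le\varepsilon+C(\varepsilon+\gamma+Z_N)^\alpha , \tag{6}
$$
where $Z_N\ge0$ is a random variable with $\mathbb E Z_N^2\le C/N$.

The constants depend only on the family, the experiment, $\kappa$ and $\sigma_e$.

For nonsingular families and $\varepsilon=\gamma=0$, the error over all inputs is $O(N^{-1/2})$. This is the rate for estimating the bias $b_o$ alone. The family may contain redundant neurons, unreachable or unobservable modes, and points of singular Fisher information. The weights themselves need not converge.

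*Remark 1.* The proof gives no numerical value for $C$, nor for $\alpha$ in the singular case. It treats non-identifiable models through ideals of analytic functions, in the spirit of Sontag (1979) and Watanabe (2009). The passage from uniqueness to some Hölder exponent follows the same principle as in Cârstea (2026). The step that removes the hold-time restriction is Lemma 3.

### 3.3 Plants without a parametrization

Fix the dimensions and positive constants $M,\rho,\mu,\lambda,\varsigma$. Let $\mathcal P_0$ be the set of all stable analytic systems on $\mathcal X=[-1,1]^n$, with the given $\mu,\lambda$, such that:

- $\varphi$ and $\eta$ are holomorphic and bounded by $M$ on the complex $\rho$-neighborhood of $\mathcal X\times\mathcal U$;
- the smallest singular value of $A$ is at least $\varsigma$.

Let $\mathcal P\subset\mathcal P_0$ be the subclass in which the reachability and observability matrices of the linearization at $(x^0,0)$ also have $n$-th singular value at least $\varsigma$. Put
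$$
\Lambda=D+\log(1/a).
$$

**Theorem 3.**

1. If $\gcd\mathcal T=1$, there is an estimator $\hat F$ that returns a certified GRU and satisfies $\sup_{\mathcal P_0}\mathbb E\|\hat F-F_p\|_*\to0$ as $N\to\infty$.
2. If $D+1\in\mathcal T$, there is an estimator that returns a certified GRU and satisfies
$$
\sup_{\mathcal P}\mathbb E\|\hat F-F_p\|_*\le C_e\,N^{-c_1/\Lambda}.
$$
3. Let $n\ge3$ and $\lambda\ge1/2$, and let $M$ be large enough and $\varsigma$ small enough in terms of $n,\rho$. Then, for $N\ge2$, every estimator satisfies
$$
\sup_{\mathcal P}\mathbb E\|\hat F-F_p\|_\infty\ge c_e\,N^{-c_2/\Lambda}.
$$

The constants $c_1,c_2>0$ depend only on the class and $\kappa$. The constants $c_e,C_e>0$ may also depend on the experiment and $\sigma_e$.

Hence the number of samples needed on $\mathcal P$ is polynomial in the inverse accuracy, with degree proportional to $\Lambda$. Holding the input for $D$ samples is as costly as shrinking its amplitude by a factor exponential in $D$.

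*Remark 2.* The estimator first fits a model of order $n$ by exhaustive least squares, and then approximates that model by a GRU. No computational efficiency is claimed. The order restriction in the first stage matters, as Example 1 shows.

## 4. Control architecture design

Let $m=p$. Let $g_p(u)=F_p(u,u,\dots)$ be the static characteristic of the plant, and $\hat g$ that of the model. We use an output-disturbance formulation of offset-free NMPC (Morari and Maeder, 2012), rather than an explicit integrator.

The model is initialized at $x^0$ and runs in parallel with the plant, producing $\hat y(k)$. At each step, $\hat d$ is the projection of $y(k)-\hat y(k)$ onto the ball of radius $\bar d$. The target $\bar u$ solves $\hat g(\bar u)+\hat d=y^0$ in a given ball $\mathcal B\subset\mathcal U$. Starting from the current model state, the controller solves
$$
\begin{aligned}
\min\ &\sum_{i=0}^{N_p}\|\hat y(i)-\hat g(\bar u)\|_Q^2+\sum_{i=0}^{N_c-1}\|u(i)-\bar u\|_R^2\\
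\text{s.t. }\ &u(i)\in\mathcal U\quad(i<N_c),\qquad u(i)=\bar u\quad(i\ge N_c),
\end{aligned}\tag{7}
$$
where $Q,R\succ0$ and $N_c\ge1$. It applies the first move of any minimizer.

**Proposition 2.** Let $\|F_p\|_*<\infty$ and $g_p(u^0)=y^0$ for some $u^0$ in the interior of $\mathcal U$. Suppose that $g_p$ is $C^1$ near $u^0$ with invertible Jacobian, and that $N_p-N_c$ is large enough. Then there are a ball $\mathcal B$ about $u^0$ and $\bar d,\epsilon_0>0$ with the following property.

For every stable analytic model with $\|\hat F-F_p\|_*\le\epsilon_0$, the noise-free closed loop is well defined and $y(k)\to y^0$ exponentially. This holds for every past input of the plant and every constant output disturbance of norm at most $\bar d/2$.

This is a small-gain statement of a familiar kind (Economou et al., 1986; Kuntz and Rawlings, 2024). Its threshold does not depend on the size of the model, so it combines with Section 3 through Markov's inequality.

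**Corollary 1.** Under the assumptions of Proposition 2 on the plant and the tuning, the controller based on the learned model is offset-free on the true plant with probability

- at least $1-C/N$ in the setting of Theorem 2, if $\varepsilon$ and $\gamma$ are small enough;
- tending to one in the setting of Theorem 3(1);
- at least $1-CN^{-c_1/\Lambda}$ in the setting of Theorem 3(2).

## 5. Examples

The following single-input, single-output examples delimit the results and supply the lower bounds.

**Example 1 (dead time and unrestricted width).** Let $D\ge2$. On the shift register $x=(w_1,w_2,w_3)$, the outputs $x_3$ and $x_3+(x_1-x_2)(x_2-x_3)$ agree on $\mathcal H$ by (1). Both systems have reachable and observable linearizations. So the non-collapsing assumption cannot be dropped from Theorem 1.

Now apply Proposition 1(4) to $F_p+(w_1-w_2)(w_2-w_3)$, for any stable analytic plant. This gives certified GRUs whose error on $\mathcal H$ is arbitrarily small and whose worst-case error is close to 4. The certificate and a small MPRS error therefore do not suffice when the width and the weights are unrestricted.

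**Example 2 (cyclic systems).** Let $\Pi$ be the cyclic shift of the standard basis $e_1,\dots,e_n$, and let $A=\lambda_0\Pi$ with $0<\lambda_0\le1/2$. The system
$$
x^+=Ax+\tfrac12(I-A)e_1u
$$
leaves $[-1,1]^n$ invariant. It is nonsingular, reachable, and observable from $x_1$. Summation by parts gives
$$
X(\boldsymbol w)=\tfrac12w_1e_1+\tfrac12\sum_{j\ge1}\lambda_0^j(w_{j+1}-w_j)\,e_{1+(j\bmod n)} . \tag{8}
$$

(a) Let $n=\gcd\mathcal T\ge2$. Take two copies $x,\tilde x$, with $\lambda_0=1/2$ and $\lambda_0=1/4$. On $\mathcal H$, the indices of the nonzero terms in the sum are congruent modulo $n$. If they are multiples of $n$, then $x_2=0$. Otherwise $x_1=\tilde x_1$. So the output $x_2(x_1-\tilde x_1)$ vanishes on $\mathcal H$. It is not identically zero, being a product of two nonzero linear forms in $\boldsymbol w$.

(b) Let $n\ge3$ and $\lambda_0=1/2$, with $\mathcal T$ arbitrary. On $\mathcal H$, the first nonzero term of the sum affects at most one of $x_2,x_3$, and all other nonzero terms have $j>D$. Hence
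$$
|x_2x_3|\le a^22^{-D}\le2^{-\Lambda}\ \text{ on }\mathcal H,\qquad
|x_2x_3|=\tfrac1{32}\ \text{ at }\boldsymbol w=(0,1,0,0,\dots). \tag{9}
$$

**Example 3 (singular GRUs).** With constant gates $z=1/5$ and $f=1/2$, network (4) realizes units
$$
x_j^+=\tfrac15x_j+\tfrac45\tanh(l_j-\tfrac14x_j)=\tfrac45l_j-\tfrac4{15}(l_j-\tfrac14x_j)^3+\cdots,
$$
where $l_j$ is linear in $u$ and the other states. Take $l_1=tu$ with $t\in[0,1]$, and $l_j=x_{j-1}/2$ for $j=2,3,4$. Then $x_j=\beta_jtw_j+O(t^3)$ for $j\le4$, with constants $\beta_j>0$.

Put $s_1=x_1/\beta_1-x_2/\beta_2$ and $s_2=x_3/\beta_3-x_4/\beta_4$. Choose
$$
(l_5,l_6,l_7)=\beta\,(s_1+s_2,\ s_1-s_2,\ s_2),\qquad y=x_5-x_6-2x_7 .
$$
For a small fixed $\beta>0$ these networks are certified. The terms linear in $l_j$ cancel exactly, so, uniformly in the history,
$$
y^+=-\tfrac85\beta^3t^3\Big(w_1-w_2-\tfrac{w_2-w_3}5\Big)^2\Big(w_3-w_4-\tfrac{w_4-w_5}5\Big)+O(t^5).
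$$
If $D\ge4$, the leading term vanishes on $\mathcal H$. Comparison with $t=0$ shows that (5) requires $\alpha\le3/5$. Nonsingularity therefore cannot be dropped from the claim $\alpha=1$.

## 6. Conclusions

For stable analytic systems that do not collapse states, step tests with coprime hold times determine the response to every input. Long holds leave the rate $N^{-1/2}$ unchanged for nonsingular parametric families. For the nonparametric class $\mathcal P$, they reduce the optimal exponent to order $1/\Lambda$. Both guarantees are strong enough to give offset-free NMPC of the true plant at set-points with invertible static gain.

Three questions remain open: effective constants in Theorem 2, a polynomial rate on all of $\mathcal P_0$, and whether the coprimality condition is necessary within the class of GRUs.

## Appendix A. Proofs

Standard facts on Noetherian local rings and analytic germs are used as in Matsumura (1986) and Grauert and Remmert (1984).

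### A.1 Four lemmas

**Lemma 1.** Let $\Sigma_{\theta_0}$ be stable analytic. Let $\varphi,\eta$ be holomorphic and bounded by $M$ on the complex $\rho$-neighborhood of $\{\theta_0\}\times\mathcal X\times\mathcal U$, where the parameter may be absent. There are $\rho_1,c,C>0$, depending only on the dimensions and $M,\rho,\mu,\lambda,\kappa$, with the following properties.

For complex $\theta$ within $\rho_1$ of $\theta_0$ and complex inputs within $\rho_1$ of $\mathcal U$, trajectories starting in $\mathcal X$ are defined and bounded by $C$ at positive times. The limit (3) is uniform, and $X,F$ are bounded by $C$ and $C$-Lipschitz for $d_\kappa$.

Moreover, if $G$ is a difference of two such input-output maps, or of such a map and a truncation $F(w_1,\dots,w_T,0,\dots)$, then
$$
\|G\|_*\le C\|G\|_\infty^{c}. \tag{A.1}
$$

*Proof.* Differentiating (2) shows that, along real trajectories, products of $k$ consecutive state Jacobians $A_i$ have norm at most $\mu\lambda^k$.

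Take a complex trajectory starting within $O(\rho_1)$ of $\mathcal X$. Compare it with the trajectory of $\Sigma_{\theta_0}$ that has the nearest admissible initial state and inputs. The difference obeys $\delta^+=A_i\delta+O(\|\delta\|^2+\rho_1)$. For small $\rho_1$, variation of constants and induction give $\|\delta\|\le C\rho_1$ at all times.

The complex Jacobians thus differ from the $A_i$ by $O(\rho_1)$, and their products are bounded by $\mu(\lambda+C\rho_1)^k\le\mu\kappa^k$. The composition in (3) therefore has derivative $O(\kappa^k)$ in $\bar x$ and $O(\kappa^j)$ in $w_j$. The neighborhoods are convex, so uniform convergence and the Lipschitz bounds follow.

For (A.1), apply this argument with some $\kappa_1\in(\lambda,\kappa)$ to get $\|\partial_{w_j}G\|\le C\kappa_1^j$. Cauchy's estimates bound the second derivatives, so Landau's inequality also gives $\|\partial_{w_j}G\|\le C\|G\|_\infty^{1/2}$. Choose $t\in(0,1)$ with $\kappa_1^t=\kappa$. Then $\|\partial_{w_j}G\|\le C\kappa^j\|G\|_\infty^{(1-t)/2}$, which proves (A.1). ∎

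**Lemma 2.** For each $\epsilon>0$ there is $c>0$ such that the following holds with probability at least $1-c^{-1}e^{-cN}$. Every $\boldsymbol w\in\mathcal H$ is within $d_\kappa$-distance $\epsilon$ of $\boldsymbol w(k)$ for at least $cN$ times $k\in\{1,\dots,N\}$.

*Proof.* The set $\mathcal H$ is totally bounded, so it contains a finite $\epsilon/2$-net. Each net point is produced from rest by finitely many holds. Prefix holds of level zero so that all net points use the same number $\ell$ of holds, and so that earlier inputs affect $d_\kappa$ by less than $\epsilon/4$.

With a fixed positive probability, a group of $\ell$ holds has the durations of a given net point and levels close enough to pass within $\epsilon/2$ of it, whatever the earlier inputs. Disjoint groups are independent, and the first $\lfloor N/(\ell\max\mathcal T)\rfloor$ groups end by time $N$. Apply Hoeffding's inequality and a union bound over the net. ∎

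For the next lemma, let $\Phi(q,\chi,v)$ be a formal power series map without constant term. It represents a state update with parameter $q$, state $\chi$ and input $v\in\mathbb C^m$. For a list of durations $\boldsymbol j=(j_1,\dots,j_\ell)$, put
$$
\chi_{\boldsymbol j}=\Phi_{v_1}^{j_1}\circ\cdots\circ\Phi_{v_\ell}^{j_\ell}(0),\qquad\chi_\emptyset=0 .
$$
Fix an ideal $\mathfrak a\subset\mathbb C[[q]]$. Call $g\in\mathbb C[[q,\chi]]$ *null on* $\boldsymbol j$ if all coefficients of $g(q,\chi_{\boldsymbol j})$, as a series in $v_1,\dots,v_\ell$, belong to $\mathfrak a$.

**Lemma 3.** Let $D_0\ge1$, and let $h$ be null on every list whose entries are all at least $D_0$, including the empty list. Then $h$ is null on every list $(1,\dots,1)$ in each of these cases:

(a) $\partial_\chi\Phi(0)$ is invertible;

(b) there is no parameter, $\mathfrak a=0$, and $\mathbb C[[\chi]]/(\Phi(\chi,0))$ is finite-dimensional.

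*Proof.* Let $\mathcal R=\mathbb C[[q,\chi]]$ and $\mathcal S=\mathcal R[[v]]$. Both rings are Noetherian. For an ideal $I\subset\mathcal R$, the ideal $I\mathcal S$ consists of the series with all coefficients in $I$. Define the ring endomorphism
$$
\Psi:\mathcal S\to\mathcal S,\qquad(\Psi g)(q,\chi,v)=g(q,\Phi(q,\chi,v),v).
$$
Let $J\subset\mathcal R$ be the ideal of elements that are null on all lists with entries at least $D_0$. It contains $h$. Adding one more hold to a list shows that
$$
\Psi^j(J)\subset J\mathcal S\qquad(j\ge D_0). \tag{A.2}
$$

It suffices to find ideals $J_0,J_1,\dots$ of $\mathcal R$ such that
$$
h\in J_\ell,\qquad\Psi(J_{\ell+1})\subset J_\ell\mathcal S,\qquad g(q,0)\in\mathfrak a\ \text{ for all }g\in J_0 . \tag{A.3}
$$
Indeed, expand $h\circ\Phi_{v_1}\circ\cdots\circ\Phi_{v_\ell}$ successively in $v_1,\dots,v_\ell$. By (A.3) its coefficients lie in $J_0$, and setting $\chi=0$ puts them in $\mathfrak a$.

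*Case (a).* Here $\Psi$ is an automorphism. Put $I=J\mathcal S$ and fix $j\ge D_0$. By (A.2),
$$
I\subset\Psi^{-j}I\subset\Psi^{-2j}I\subset\cdots .
$$
This chain stabilizes, which forces $\Psi^jI=I$. Hence $\Psi I=\Psi(\Psi^{D_0}I)=\Psi^{D_0+1}I=I$. Take $J_\ell=J$ for all $\ell$.

*Case (b).* The quotient $\mathcal S/(\Phi,v)$ is finite-dimensional. By Nakayama's lemma for complete local rings, $\Psi$ is a finite homomorphism, and so are its powers.

The ideal $J$ is proper, since its elements vanish at $0$. Let $s$ be the Krull dimension of $\mathcal R/J$, and choose a prime $P\supset J$ with $\dim\mathcal R/P=s$. For $j\ge D_0$ define the primes
$$
Q_j=(\Psi^j)^{-1}(P\mathcal S),\qquad P_j=Q_j\cap\mathcal R .
$$
The map $\Psi^j$ induces a finite injective homomorphism $\mathcal S/Q_j\to(\mathcal R/P)[[v]]$. Therefore $\dim\mathcal S/Q_j=s+m$.

By (A.2), $P_j\supset J$. So $P_j\mathcal S$ is a prime contained in $Q_j$, with $\dim\mathcal S/P_j\mathcal S\le s+m$. A strict inclusion of primes lowers the dimension, so $Q_j=P_j\mathcal S$.

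Finally, $\Psi(Q_{j+1})\subset Q_j$ by definition. The proper ideals $J_\ell=P_{D_0+\ell}$ thus satisfy (A.3). ∎

The last lemma is a weak form of the bounded division theorem of Cartan (1944). Let $\mathcal O$ be the Noetherian ring of holomorphic germs at a point $q_0$, with maximal ideal $\mathfrak m$. Krull's intersection theorem gives $\mathfrak a=\bigcap_k(\mathfrak a+\mathfrak m^k)$ for every ideal $\mathfrak a$. Equivalently:

**(K)** A germ lies in $\mathfrak a$ if and only if it is annihilated by every linear functional that depends on finitely many Taylor coefficients and annihilates $\mathfrak a$.

**Lemma 4.** Let $g_1,\dots,g_s$ be holomorphic on a polydisc $\Omega$ about $q_0$, and let their germs generate $\mathfrak a$. There are a smaller polydisc $\Omega'$ and a constant $K$ with the following property. Every bounded holomorphic $g$ on $\Omega$ with germ in $\mathfrak a$ can be written on $\Omega'$ as $\sum_ih_ig_i$, with $h_i$ holomorphic and $|h_i|\le K\sup_\Omega|g|$.

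*Proof.* By (K), these $g$ form a Banach space $Y$ under the supremum norm. For large $k$, let $Y_k$ consist of those that have a representation on the polydisc of radius $1/k$ with $|h_i|\le k$. The sets $Y_k$ cover $Y$. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem one of them contains a ball about zero, and scaling gives the claim. ∎

### A.2 Proof of Proposition 1

*Claim 1.* Each component of the new state is a convex combination of numbers in $[-1,1]$, so $\mathcal X$ is invariant. Write the state Jacobian as $\operatorname{diag}(z)+H$. Since $1-z_j\ge1-\bar\sigma_z$, row $j$ of $H$ has absolute sum at most
$$
\tfrac14(1+\bar\phi_r)\|U_z\|_\infty+(1-z_j)\|U_r\|_\infty\big(\bar\sigma_f+\tfrac14\|U_f\|_\infty\big)\le(1-z_j)(1+\nu). \tag{A.4}
$$
The Jacobian has $\infty$-norm at most $1+(1-\bar\sigma_z)\nu<1$, uniformly on compact sets of certified weights. This gives (2) with $\mu=\sqrt n$.

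*Claim 2.* We use the following theorem of Ax (1971). If $s\ge1$ and $a_1,\dots,a_s\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(a_1,\dots,a_s,e^{a_1},\dots,e^{a_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.

Suppose that $x^0$ is not isolated. Then there is a nonconstant holomorphic curve with $x(0)=x^0$ and $\varphi(x(t),0)=x^0$. Let $a_1,\dots,a_{3n}$ be the arguments of the activation functions along the curve, minus their values at $t=0$. Let $\mathbb K=\mathbb C(e^{a_1},\dots,e^{a_{3n}})$.

This field contains the components of $z$, of $f$, and of the hyperbolic tangent term $r$ in (4). It therefore contains
$$
x_j=\frac{x_j^0-(1-z_j)r_j}{z_j}.
$$
It also contains every $a_i$, because these are polynomials in $x$ and $f$.

Reorder so that $a_1,\dots,a_s$ is a basis of the rational span of the $a_i$. Then $\mathbb K$ is algebraic over $\mathbb C(e^{a_1},\dots,e^{a_s})$, so its transcendence degree is at most $s$. Ax's theorem forces $s=0$. Thus $\mathbb K=\mathbb C$ and the curve is constant, a contradiction.

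*Claim 3.* If all $z_j\ge1/2$, then (A.4) gives $\|\operatorname{diag}(z)^{-1}H\|_\infty<1$, so $A$ is invertible. The set $\{\nu<0\}$ is open and star-shaped about the zero weights. On it, $\det A$ is analytic by the implicit function theorem, and it equals $2^{-n}$ at the zero weights. Its zero set therefore has measure zero.

*Claim 4.* By (A.1), the truncations of $F$ converge to $F$ in $\|\cdot\|_*$. It suffices to approximate a smooth function of $w_1,\dots,w_T$.

Set $W_z,U_z,W_f,U_f,b_f$ to zero, and let all update gates equal one constant $z$. The certificate becomes $\|U_r/2\|_\infty<1$. First allow $z=0$. The blocks $\xi_1^+=\tanh u$ and $\xi_j^+=\tanh(\xi_{j-1}/2)$, $j<T$, form a delay line. The vector $\zeta=(u,\xi_1,\dots,\xi_{T-1})$, taken at the previous time, is the image of $(w_1,\dots,w_T)$ under a diffeomorphism onto a box.

Further units can realize $\tanh(b+l'\zeta)$ for any $b$ and any small vector $l$. Differentiating in $l$ at zero shows that the $C^1$ closure of the span of these functions contains all monomials in $\zeta$. It therefore contains every smooth function on the box. For fixed $T$, convergence in $C^1$ implies convergence in $\|\cdot\|_*$.

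The resulting network forgets its initial state in finitely many steps, so Lemma 1 applies with parameter $z$ at $0$. Cauchy's estimate gives $\|F_z-F_0\|_*\le Cz$. A small $z>0$ yields a certified GRU. ∎

### A.3 Proof of Theorem 1

Let $\gcd\mathcal T=1$. There is $D_0$ such that every integer at least $D_0$ is a sum of elements of $\mathcal T$. Consecutive levels may coincide. So $\mathcal H$ contains every history obtained from rest by holds of durations at least $D_0$ with levels in $[-a,a]^m$.

Connect the two systems in parallel. Let $\chi$ be the deviation of the joint state from equilibrium, let $\Phi$ be its update, and let $h$ be a component of the output difference. For lists with entries at least $D_0$, the analytic function $h(\chi_{\boldsymbol j})$ vanishes on a real box. Its Taylor series is therefore zero.

The origin is an isolated zero of $\Phi(\cdot,0)$. By Rückert's Nullstellensatz, the quotient in Lemma 3(b) is finite-dimensional. That lemma shows that $(F-\tilde F)(w_1,\dots,w_\ell,0,\dots)$ has zero Taylor series for each $\ell$. It vanishes on $\mathcal U^\ell$ by analyticity, and letting $\ell\to\infty$ gives $F=\tilde F$.

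By Lemma 2, the histories of one infinite realization are almost surely dense in $\mathcal H$. This proves the second assertion. For the converse, compare the system in Example 2(a) with the same system with zero output. ∎

### A.4 Proof of Theorem 2

Write $q=(\theta,\tilde\theta)$ and $E_q=F_\theta-F_{\tilde\theta}$, and fix $q_0\in\Theta^2$. By Lemma 1, the functions
$$
q\mapsto E_q(\boldsymbol w),\qquad q\mapsto\frac{E_q(\boldsymbol w)-E_q(\tilde{\boldsymbol w})}{d_\kappa(\boldsymbol w,\tilde{\boldsymbol w})} \tag{A.5}
$$
are holomorphic and uniformly bounded on one polydisc about $q_0$.

Let $\mathfrak a\subset\mathcal O$ be generated by the components of $q\mapsto E_q(\boldsymbol w)$ with $\boldsymbol w\in\mathcal H$. Choose finitely many generators $g_i$ among these components, so that $|g_i(q)|\le\|E_q\|_{\mathcal H}$. Applying Lemma 4 to (A.5) gives, near $q_0$,
$$
\|E_q\|_{\mathcal H}\le C\max_i|g_i(q)|, \tag{A.6}
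$$
$$
\|E_q(\boldsymbol w)-E_q(\tilde{\boldsymbol w})\|\le C\,d_\kappa(\boldsymbol w,\tilde{\boldsymbol w})\,\|E_q\|_{\mathcal H}\qquad(\boldsymbol w,\tilde{\boldsymbol w}\in\mathcal H). \tag{A.7}
$$

*Step 1: nonsingular families.* Form the parallel connection as in A.3. Measure $\chi$ from the equilibrium, which is holomorphic in $q$, and expand in $q-q_0$.

Let $\mathsf L$ be a functional as in (K), acting on the variable $q$. On any list with entries at least $D_0$, the function $\mathsf LE$ is holomorphic in the levels and vanishes on a real box. By (K), the Taylor coefficients of $E$ in these levels belong to $\mathfrak a$.

Apply Lemma 3(a) with the ideal $\mathfrak a\,\mathbb C[[q-q_0]]$, which $\mathsf L$ also annihilates. It follows that $\mathsf LE(w_1,\dots,w_\ell,0,\dots)$ has zero Taylor series. By analyticity and Lemma 1, $\mathsf LE$ vanishes on all histories.

Thus the components of (A.5) belong to $\mathfrak a$ for all histories, whether or not they lie in $\mathcal H$. Lemma 4 now gives $\|E_q\|_*\le C\|E_q\|_{\mathcal H}$ near $q_0$.

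*Step 2: non-collapsing families.* Consider the ideal generated by the components of $E_q(\boldsymbol w)$ over all histories. Choose finitely many generators $\tilde g_j$ among these components. Lemma 4 gives $\|E_q\|_*\le C\max_j|\tilde g_j(q)|$.

The map $(q,\chi)\mapsto(q-q_0,\Phi(q,\chi,0))$ has an isolated zero, so it is locally finite. The non-collapsing property therefore persists for complex $q$ near $q_0$. If all $g_i(q)=0$, then $E_q=0$ on $\mathcal H$ by (A.6). The argument of A.3, which allows complex coefficients, then gives $E_q\equiv0$.

So the $\tilde g_j$ vanish on the zero set of $\mathfrak a$. By Rückert's Nullstellensatz, $\tilde g_j^{\,k}\in\mathfrak a$ for some $k$ and all $j$. Hence $\|E_q\|_*\le C\|E_q\|_{\mathcal H}^{1/k}$ near $q_0$.

Finitely many of these neighborhoods cover $\Theta^2$, and the norms involved are bounded. This proves (5), and it makes (A.7) uniform on $\Theta^2$.

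*Step 3: one record.* Apply Lemma 2 with $\epsilon=1/(4C)$, where $C$ is the constant in (A.7). For any $q$, choose $\boldsymbol w\in\mathcal H$ with $\|E_q(\boldsymbol w)\|\ge\frac34\|E_q\|_{\mathcal H}$. On the event of Lemma 2, at least $cN$ samples satisfy $\|E_q(\boldsymbol w(k))\|\ge\frac12\|E_q\|_{\mathcal H}$. Therefore
$$
\|E_q\|_{\mathcal H}\le C\|E_q\|_N\qquad\text{for all }q\in\Theta^2. \tag{A.8}
$$
This completes claim 1.

*Step 4: noise.* Condition on the input. By Lemma 4, $E_q(\boldsymbol w(k))=\sum_ig_i(q)h_{ik}(q)$ on $\Omega'$, with holomorphic vectors $h_{ik}$ bounded by $C$. Thus
$$
\langle e,E_q\rangle_N=\sum_ig_i(q)\zeta_i(q),\qquad\zeta_i(q)=\frac1N\sum_ke(k)'h_{ik}(q).
$$
For each $q$, we have $\mathbb E|\zeta_i(q)|^2\le C/N$. On the polydisc of half the radius, the mean value inequality gives $\sup|\zeta_i|^2\le C\int_{\Omega'}|\zeta_i|^2$. A finite cover of $\Theta^2$ yields a random variable $Z\ge0$ with
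$$
|\langle e,E_q\rangle_N|\le Z\|E_q\|_{\mathcal H}\quad(q\in\Theta^2),\qquad\mathbb EZ^2\le C/N .
$$

*Step 5: training.* By (2), the simulated output is $F_\theta(\boldsymbol w(k))+r_\theta(k)$ with $\|r_\theta(k)\|\le C\lambda^k$. Put $E=F_{\hat\theta}-F_{\theta^*}$ and $b_\theta=F_p-F_{\theta^*}-r_\theta$, so that $\|b_\theta\|_N^2\le2\varepsilon^2+C/N$. Expanding $L(\hat\theta)\le L(\theta^*)+\gamma^2$ gives
$$
\|E-b_{\hat\theta}\|_N^2\le\|b_{\theta^*}\|_N^2+\gamma^2+2Z\|E\|_{\mathcal H}+\tilde Z,
\qquad\tilde Z=\frac CN\sum_k\lambda^k\|e(k)\| .
$$
Here $\mathbb E\tilde Z\le C/N$. On the event of Step 3, (A.8) then gives
$$
\|E\|_{\mathcal H}\le C\big(\varepsilon+\gamma+N^{-1/2}+Z+\tilde Z^{1/2}\big).
$$
Outside this event, $\|E\|_{\mathcal H}\le C$. Let $Z_N$ be $N^{-1/2}+Z+\tilde Z^{1/2}$ plus the indicator that the event fails. Then (5) and the triangle inequality give (6). ∎

### A.5 Proof of Theorem 3

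In this proof $c,C,K$ depend only on the class and $\kappa$. The constants $c_e,C_e$ may also depend on the experiment and the noise level.

*Step 1: the estimator.* Telescoping with (2) gives
$$
\|F-\tilde F\|_\infty\le C\big(\sup\|\varphi-\tilde\varphi\|+\sup\|\eta-\tilde\eta\|\big),
$$
where the suprema are over $\mathcal X\times\mathcal U$. Uniformly bounded, uniformly Lipschitz functions on this box have $\delta$-entropy $O(\delta^{-(n+m)})$ in the supremum norm (Kolmogorov and Tikhomirov, 1959).

Take $\delta=N^{-1/(2(n+m))}$. The class under consideration, $\mathcal P_0$ or $\mathcal P$, contains a $\delta$-net for $\|\cdot\|_\infty$ with at most $e^{C\sqrt N}$ elements. Let $F^\sharp$ minimize the squared error over this net. Comparison with the element nearest to $F_p$, together with the Gaussian maximal inequality, gives
$$
\mathbb E\|F^\sharp-F_p\|_N^2\le\delta^2+C_eN^{-1/4}\le C_eN^{-b},\qquad b=\min\Big\{\frac14,\frac1{n+m}\Big\}. \tag{A.9}
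$$
Let $\hat F$ be a certified GRU within $1/N$ of $F^\sharp$ in $\|\cdot\|_*$, as provided by Proposition 1(4). By (A.1) and Jensen's inequality, it suffices to bound $\mathbb E\|F^\sharp-F_p\|_\infty$.

*Step 2: claim 1.* By Montel's theorem, $\mathcal P_0$ is compact under locally uniform convergence. Fix $\Delta>0$. The pairs with $\|F-\tilde F\|_\infty\ge\Delta$ form a compact set. By Theorem 1, the continuous function $\|F-\tilde F\|_{\mathcal H}$ has a positive lower bound on that set.

By Lemmas 1 and 2, $\|F-\tilde F\|_N$ is then bounded below on that set by a positive constant, with probability tending to one. Together with (A.9), this gives $\Pr(\|F^\sharp-F_p\|_\infty\ge\Delta)\to0$ uniformly over $\mathcal P_0$. The errors are bounded, so claim 1 follows.

*Step 3: slow staircases reach a ball.* Let $\Sigma\in\mathcal P$, and let $S_t=\sum_{k<t}A^kB$. We choose coordinate vectors $b_1,\dots,b_n\in\mathbb R^m$ and times $0=t_0<\dots<t_n$ with $nD\le t_i-t_{i-1}\le nD+n$.

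Given the first $i-1$ choices, take a unit vector $\xi$ orthogonal to $S_{t_j}b_j$ for $j<i$. Put $t=t_{i-1}+nD$. Then
$$
\|\xi'A^t[B\ \ AB\ \cdots\ A^{n-1}B]\|\ge\varsigma^{t+1}.
$$
Since $S_{t+j+1}-S_{t+j}=A^{t+j}B$, some entry of some $\xi'S_{t+j}$ with $0\le j\le n$ has modulus at least $c\,\varsigma^{t+1}$. This entry determines $t_i$ and $b_i$.

The matrix $H=[S_{t_1}b_1\ \cdots\ S_{t_n}b_n]$ has norm at most $C$ and $|\det H|\ge e^{-CD}$. Thus $\bar h:=\max\{1,\|H^{-1}\|\}\le e^{CD}$.

For $s\in\mathbb R^n$, consider the staircase of length $t_n$ whose value $k$ steps before its end is $\sum_{i:t_i\ge k}s_ib_i$. Let $P(x_{\rm in},s)$ be the state it produces from $x_{\rm in}\in\mathcal X$. By (2), Lemma 1 and Cauchy's estimates,
$$
P(x_{\rm in},s)=x^0+Hs+O\big(\|s\|^2+\|x_{\rm in}-x^0\|\big),
$$
uniformly in $D$.

For a small $c$, put $s_0=ca/\bar h$ and $r=cs_0/\bar h$, so that $r\ge e^{-C\Lambda}$. If $x$ and $x_{\rm in}$ are within $r$ of $x^0$, the map $s\mapsto s-H^{-1}(P(x_{\rm in},s)-x)$ sends the ball $\|s\|\le s_0$ into itself. By Brouwer's theorem, $x=P(x_{\rm in},s)$ for some $s$ in this ball. The corresponding levels lie in $[-a,a]^m$.

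Each stair can be split into $n$ holds of duration $D$ or $D+1$. Append $n$ holds of duration $D$. This defines a pattern of $n(n+1)$ admissible durations, which depends only on $\Sigma$ and $D$.

*Step 4: from staircases to all inputs.* Let $\tilde\Sigma\in\mathcal P$ be a second system. Start the two systems at fixed states in $\mathcal X$ within $r$ of their equilibria. Let $\epsilon$ be their largest output difference along the pattern, over all choices of levels in $[-a,a]^m$. We claim that
$$
\|F-\tilde F\|_\infty\le C\epsilon^{c/\Lambda}. \tag{A.10}
$$

For each $x$ within $r$ of $x^0$, choose a staircase from Step 3 that reaches $x$. Let $Tx$ be the state of $\tilde\Sigma$ after the same staircase. No regularity of $T$ is needed. Put $O_j(x,v)=\eta(\varphi_v^j(x))$. Giving the appended holds a common level $v$ shows that
$$
\|O_j(x,v)-\tilde O_j(Tx,v)\|\le\epsilon\qquad(0\le j\le n,\ \|v\|\le s_0). \tag{A.11}
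$$
Suppose that $\varphi_v(x)$ is also within $r$ of $x^0$. Since $O_{j+1}(x,v)=O_j(\varphi_v(x),v)$, two uses of (A.11) give
$$
\|\tilde O_j(\tilde\varphi_v(Tx),v)-\tilde O_j(T\varphi_v(x),v)\|\le2\epsilon\qquad(0\le j<n).
$$
Both state arguments lie within $Cs_0$ of $\tilde x^0$. On that ball, the Jacobian of $(\tilde O_0,\dots,\tilde O_{n-1})$ is within $\varsigma/2$ of the observability matrix, provided that $c$ in Step 3 is small. Hence
$$
\|\tilde\varphi_v(Tx)-T\varphi_v(x)\|\le C\epsilon. \tag{A.12}
$$

Now drive $\Sigma$ from $x^0$ with any input bounded by $cr$, with no restriction on hold times. For small $c$, its state $x(k)$ stays within $r$ of $x^0$. By (A.12) and (2), $Tx(k)$ stays within $C\epsilon$ of a true trajectory of $\tilde\Sigma$ under the same input. Use (A.11) with $j=0$, and let the starting time tend to $-\infty$. This gives
$$
\|(F-\tilde F)(\boldsymbol w)\|\le C\epsilon\qquad\text{whenever }\sup_j\|w_j\|\le cr .
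$$

For an arbitrary history $\boldsymbol w$, let $\psi(t)$ be a component of $(F-\tilde F)(t\boldsymbol w)$. By Lemma 1, it is holomorphic and bounded by $C$ on a fixed neighborhood of $[-1,1]$. It is bounded by $C\epsilon$ on $[-\varrho,\varrho]$, for some small $\varrho\ge e^{-C\Lambda}$.

The two-constants theorem on the disc of radius $2\varrho$ gives $|\psi|\le C\epsilon^c$ on the disc of radius $\varrho$. The three-circles theorem then gives $|\psi|\le C\epsilon^{c/\Lambda}$ on a disc of fixed radius. A fixed chain of discs carries a bound of the same form to $t=1$. This proves (A.10).

*Step 5: claim 2.* Suppose that $\|F-\tilde F\|_\infty\ge\Delta$, where $\Delta\in(0,1]$. Split the MPRS into groups of $\ell_0+n(n+1)$ holds, with $\ell_0$ large in terms of the class and the experiment.

Whatever the past, the following happens with probability at least $c_e$. The first $\ell_0$ levels are small enough to bring both states within $r$ of equilibrium, and the remaining durations follow the pattern of Step 3.

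Given this event, (A.10) yields $\epsilon\ge(\Delta/C)^{\Lambda/c}$. The outputs are Lipschitz in the remaining levels. So a difference of at least $\epsilon/2$ occurs with probability at least $c_e\epsilon^{mn(n+1)}$.

Hence there is $K\ge1$ such that, with $\pi=\Delta^{K\Lambda}$, each group contains a difference of at least $c_e\pi$ with conditional probability at least $c_e\pi$. The number of such groups stochastically dominates a binomial variable. For large $N$, Chernoff's bound gives
$$
\Pr\big(\|F-\tilde F\|_N^2<c_e\pi^3\big)\le e^{-c_eN\pi}.
$$

Choose $\Delta$ so that $\pi=N^{-b/6}$. Take a union bound over the $e^{C\sqrt N}$ net elements, and apply Markov's inequality to (A.9). The result is
$$
\Pr\big(\|F^\sharp-F_p\|_\infty\ge N^{-b/(6K\Lambda)}\big)\le C_eN^{-b/2}.
$$
The errors are bounded, so claim 2 follows from Step 1.

*Step 6: claim 3.* Use Example 2(b), ignoring further inputs and setting further outputs to zero. Consider the two output maps
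$$
x_1\qquad\text{and}\qquad x_1+\Big(\frac{x_2x_3}{(1+\rho)^2}\Big)^{s},\qquad s=\Big\lceil\frac{\log N}{\Lambda\log4}\Big\rceil .
$$
They have the same linearization, and the added term is bounded by one on the complex domain. Under the stated assumptions, both systems therefore belong to $\mathcal P$ for every $s$.

By (9), their outputs on $\mathcal H$ differ by at most $2^{-\Lambda s}\le N^{-1/2}$. The Kullback–Leibler divergence between the two laws of the data is thus at most $1/(2\sigma_e^2)$. Also by (9), their distance in $\|\cdot\|_\infty$ is at least
$$
\big(32(1+\rho)^2\big)^{-s}\ge cN^{-c_2/\Lambda},\qquad c_2=\frac{\log(32(1+\rho)^2)}{\log4}.
$$
Two hypotheses at distance $\Delta$ with divergence $\mathrm{KL}$ force a maximal risk of at least $\Delta e^{-\mathrm{KL}}/8$ (Tsybakov, 2009, Chapter 2). This proves claim 3. ∎

### A.6 Proof of Proposition 2

Take $\epsilon_0\le1$. All constants below depend only on the plant and the tuning.

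The difference $\hat g-g_p$ has size and Lipschitz constant $O(\epsilon_0)$. Let $H$ be the Jacobian of $g_p$ at $u^0$. Choose $\mathcal B$ small, and then $\bar d$ and $\epsilon_0$ small. The map $u\mapsto u-H^{-1}(\hat g(u)+\hat d-y^0)$ is then a $\frac12$-contraction of $\mathcal B$. So the target exists, is unique, and is $C$-Lipschitz in $\hat d$.

Let $\boldsymbol w$ be the history seen by the model, padded with zeros before time $0$. Let $V(\boldsymbol w,\bar u)$ be the optimal value of (7), and let $r_0$ be the smallest eigenvalue of $R$. Define
$$
\Gamma^2=\sum_j\kappa^j\|w_j-\bar u\|^2,\qquad W^2=V+r_0\Gamma^2 .
$$
For a fixed target,
$$
\|\hat F(\boldsymbol w)-\hat g(\bar u)\|\le C\Gamma,\qquad(\Gamma^+)^2=\kappa\Gamma^2+\kappa\|u-\bar u\|^2 .
$$
The constant candidate $u(i)=\bar u$ gives $V\le C\Gamma^2$. The shifted optimal candidate gives
$$
V^+\le V-r_0\|u-\bar u\|^2+C\kappa^{N_p-N_c}\Gamma^2 .
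$$
In both bounds $C$ is independent of the horizons. For large $N_p-N_c$, it follows that $W^+\le\omega W$ with $\omega<1$.

Moreover, $W$ is a minimum, over a fixed feasible set, of norms of expressions that are Lipschitz in $\bar u$. So $W$ is Lipschitz in $\bar u$, and in closed loop
$$
W(k+1)\le\omega W(k)+C\|\hat d(k+1)-\hat d(k)\|,\qquad\|u(k)-\bar u(k)\|\le CW(k). \tag{A.13}
$$

Let $G=F_p-\hat F$, and let $d_0$ be the constant disturbance. Then $y(k)-\hat y(k)=G(\boldsymbol w(k))+d_0+O(\kappa^k)$, where the last term accounts for the past input of the plant. Fix $\vartheta\in(\max\{\kappa,\omega\},1)$, and put
$$
U_K=\max_{0\le k\le K}\vartheta^{-k}\|u(k)-u(k-1)\|,\qquad u(-1)=0 .
$$
The projection is nonexpansive and $\|G\|_*\le\epsilon_0$. Hence
$$
\|\hat d(k+1)-\hat d(k)\|\le C(1+\epsilon_0U_K)\vartheta^k\qquad(k\le K).
$$
Substituting this in (A.13) gives $U_{K+1}\le C(1+\epsilon_0U_K)$. If $C\epsilon_0\le1/2$, the sequence $U_K$ is bounded, and so $W(k)=O(\vartheta^k)$.

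If also $\epsilon_0<\bar d/2$, the projection is eventually inactive. From then on, $y-y^0=\hat y-\hat g(\bar u)$, whose norm is at most $CW(k)$. ∎
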